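\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newenvironment{prf}{\par\noindent{\bf Proof}: }{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}

\begin{frontmatter}

\title{The Price of Layerwise Convexity: Sign Constraints Exactly Double the Depth of Rectifier Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sign constrained rectifier networks (SCRNs), whose weights after the first layer are all non-positive, are universal classifiers. This paper determines how deep they must be to match unconstrained networks at polynomial size. Every network with $n$ inputs and $L$ hidden layers of width $w$ is reproduced on bounded sets by an SCRN with $2L$ hidden layers of width $2w$. We prove that with $2L-1$ hidden layers an SCRN can need on the order of $w^{(1-\varepsilon)n}$ nodes merely to beat random guessing by a constant, already for $w$ polynomial in $n$. The exponent is asymptotically optimal, and no bound on the weights is assumed. The same dichotomy holds for every arrangement of non-negative, non-positive and unconstrained layers, with an explicit threshold. We also prove that the doubling disappears at inverse polynomial margin: for each fixed $L\geq3$, an SCRN of the same depth $L$ and polynomial size then suffices.
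\end{abstract}

\end{frontmatter}

\section{Introduction}

Fixing the signs of the weights gives a rectifier network a convex structure that ordinary networks lack. An, Boussaid, Bennamoun and Sohel \cite{an} proposed sign constrained rectifier networks (SCRNs), in which the first layer is free and all later weights are non-positive. They used the resulting layerwise convexity to design majorization-minimization (MM) training algorithms and to split a class into convexly separable clusters. They also proved that two hidden layers separate any two disjoint finite pattern sets. However, the network in that proof grows with the number of patterns. Universality therefore leaves open whether SCRNs can take the place of ordinary networks: if a small unconstrained network solves a classification problem, does a small SCRN solve it too, and with how many layers?

In this paper, we answer this question at every depth. To replace $L$ unconstrained hidden layers at polynomial cost, $2L$ sign constrained hidden layers are necessary and sufficient. The reason is that two consecutive sign constrained layers switch their nodes only along convex surfaces. We construct exponentially many small cubes which a single unconstrained layer can map onto one common cube, while every convex surface misses all but an exponentially small fraction of them. Each level of a nested version of this construction costs the unconstrained network one layer and the SCRN two.

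\vskip 2mm
{\bf Main Contributions}:
\begin{itemize}
\item {\bf The exact depth needed under sign constraints} (Sec.~2--4). To every assignment $\tau$ of non-negative, non-positive or free weights to the layers we attach an effective depth $E(\tau)$. If $E(\tau)\geq L$, networks of type $\tau$ reproduce all networks of depth $L$ and width $w$ with width $2w$ (Theorem~\ref{sim}). If $E(\tau)<L$, they can need $w^{(1-\varepsilon)n}$ nodes, and much smaller networks have accuracy close to $1/2$ (Theorem~\ref{main}). For SCRNs the threshold is at $2L$ hidden layers, and the exponent just below it is asymptotically optimal (Theorem~\ref{upper}).
\item {\bf No loss of depth at large margins} (Sec.~5). For $L\geq3$, every normalized network of depth $L$ is uniformly approximated within $\gamma$ by an SCRN of the same depth and width $w^3(44L/\gamma)^{2L+2}$, in any dimension (Theorem~\ref{margin}). The small margins in our lower bound are therefore unavoidable.
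\end{itemize}

{\bf Related Works}: The closest result is Safran's depth hierarchy for unconstrained networks \cite{safran}, which follows the separations in \cite{eldan,telgarsky}. It gives networks of width $O(n^4)$ whose approximation in mean square with one layer fewer needs width of order $2^n/n$ at each fixed depth. The outline of our lower bound is taken from that work: one layer creates many copies of a hard problem, and the bottom of the competing network is affine on most copies. In \cite{safran} the copies avoid hyperplanes, which removes one layer per step and does not distinguish SCRNs from other networks. Our copies avoid all convex surfaces, which removes a whole convex block of any depth. Even for unconstrained networks, this gives a hierarchy for classification with exponentially small advantage and a nearly optimal exponent, although our width is a polynomial of higher degree.

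Point sets built on widely separated scales were used to exclude large subsets in convex position in \cite{karolyi}, and Cartesian products with this property are studied in \cite{carufel}. We borrow the use of separated scales. Those results concern fixed dimension, and a Cartesian product always has a large part on one hyperplane. Lemma~\ref{cubes} needs a set which avoids hyperplanes too, in growing dimension, and which one layer can decode.

Size and depth lower bounds are known for monotone networks \cite{mikulincer,bakaev} and for input convex networks \cite{amos,bakaev}, which unlike SCRNs are not universal classifiers. Networks with non-positive weights are studied as approximators of monotone functions in \cite{sartor}, where it is observed that two such layers supply both the rectifier and its point reflection. Theorem~\ref{sim} combines this observation with the standard device of storing a signal together with its negative. Section~5 uses the familiar fact that adding a quadratic makes a smooth function convex, as in \cite{yuille}.

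{\bf Notations.} Vectors are bold, $[m]=\{1,\dots,m\}$, $\mathbf{e}_i$ is the $i$th unit vector, and $\relu(t)=\max(0,t)$ acts entrywise. We write $W\succeq0$ and $W\preceq0$ for entrywise inequalities and $\mathrm{CH}$ for the convex hull. Logarithms are to base 2. A function $f$ classifies $\bx\in\X_+$ correctly if $f(\bx)>0$, and $\bx\in\X_-$ if $f(\bx)<0$. Its \emph{accuracy} is the fraction of correctly classified patterns, and it \emph{separates} the two sets if the accuracy is 1.

{\bf Organization.} Section~2 defines the effective depth and proves the simulation. Section~3 constructs the cubes. Section~4 proves the lower bound, its sharpness and its consequence for data decomposition. Section~5 treats large margins, and Section~6 concludes.

\section{Deep Rectifier Networks with Sign Constrained Layers}

A rectifier network of \emph{depth} $H$ has $H$ hidden layers and is given by
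\begin{equation}
\bz_0=\bx\in\R^n,\qquad \bu_j=W_j^T\bz_{j-1}+\mathbf{b}_j,\qquad \bz_j=\relu(\bu_j),
\end{equation}
with scalar output $f(\bx)=\bu_{H+1}$. The entries of $\bu_j$ are the \emph{pre-activations} of layer $j$. The \emph{width} is the largest number of nodes in a hidden layer, and the \emph{size} is the number of hidden and output nodes.

The network has \emph{type} $\tau=(\tau_2,\dots,\tau_{H+1})\in\{+,-,*\}^H$ if $W_j\succeq0$ whenever $\tau_j=+$ and $W_j\preceq0$ whenever $\tau_j=-$. The first layer and all biases are free. An \emph{SCRN} is a network of type $(-,\dots,-)$. The cases $H=1,2$ are the models of \cite{an}.

We divide the layers $1,\dots,H+1$ into \emph{blocks}, from left to right. A block opens with the first unused layer, whatever its type. It then takes all the immediately following layers of type $+$. If the next layer has type $-$, the block takes this layer as well, and is called \emph{closed}. The \emph{effective depth} is
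\begin{equation}
E(\tau)\triangleq(\text{number of blocks})-1.
\end{equation}
Thus $E=H$ for unconstrained networks, $E=0$ for type $(+,\dots,+)$, and $E=\lfloor H/2\rfloor$ for SCRNs.

Our lower bound uses only the following property. A feedforward rectifier network, possibly with skip connections, is \emph{$B$-fold convex} if its hidden and output nodes can be partitioned into groups $V_1,\dots,V_B$ such that
\begin{itemize}
\item no connection leads from a later group to an earlier one, and
\item each pre-activation in $V_b$ is a convex or a concave function of the vector formed by $\bx$ and the outputs of $V_1,\dots,V_{b-1}$.
\end{itemize}
The depth inside a group is arbitrary.

\begin{lem}\label{blocks}
A network of type $\tau$ is $(E(\tau)+1)$-fold convex.
\end{lem}

\begin{prf}
Take the blocks as groups. The pre-activations of an opening layer are affine in the input of the block. Rectification and non-negative combinations preserve convexity, so the following layers of type $+$ have convex pre-activations. A closing layer of type $-$ has concave ones.
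\end{prf}

Next, we show that every block but the last can do the work of one unconstrained layer. Fix a bounded set $\Omega\subset\R^n$. A function on $\Omega$ is \emph{available} at layer $j$ if it is a constant plus a non-negative combination of the entries of $\bz_j$. It is \emph{admissible} for layer $j$ if it can be the pre-activation of a new node of that layer without violating the sign constraint.

If each function in a family is available at layer $j$ together with its negative, then all affine combinations of the family are admissible for layer $j+1$, whatever its type. If $\pm v$ are admissible for layer $j$, then the two nodes $\relu(M\pm v)=M\pm v$, with $M$ large, make $\pm v$ available there. In this way $\pm v$ can be \emph{carried} forward with two nodes per layer.

\begin{thm}\label{sim}
If $E(\tau)\geq L$, every network $f$ of depth $L$ and width $w$ coincides on $\Omega$ with a network of type $\tau$ and width at most $2w$.
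\end{thm}

\begin{prf}
We arrange that, for each $i\in[L+1]$, all affine combinations of the outputs of layer $i-1$ of $f$ are admissible for the opening layer of block $i$. For $i=1$ this holds because the first layer is free. Suppose it holds for some $i\leq L$, and let $u$ be a pre-activation of layer $i$ of $f$. Block $i$ is not the last block.

If it is not closed, the next layer has type $*$. It then suffices to carry $\pm u$ through the block and compute $\relu(u)$ in its last layer.

If it is closed by layer $j$, carry $\pm u$ until layer $j-1$, and compute $p=\relu(u)$ and $q=\relu(M-u)$ there. For large $M$, layer $j$ can compute
\begin{equation}\label{two}
\relu(M-p)=M-\relu(u),\qquad \relu(M-q)=\relu(u)
\end{equation}
with non-positive weights. So $\pm\relu(u)$ are available at layer $j$, as required.

Finally, $\pm f$ are admissible for the opening layer of block $L+1$, and we carry them to the output.
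\end{prf}

\section{The Capacity of Convex Decision Boundaries}

This section constructs the geometric object behind the lower bound. A set $\mathcal{C}$ \emph{crosses} a set $Q$ if $Q$ contains a point of $\mathcal{C}$ and a point outside $\mathcal{C}$. In Section~3.1 we choose directions of which only a few can be nearly orthogonal to any given vector. In Section~3.2 we give them random lengths and place a cube at each subset sum.

We use the standard fact that $N$ affine functions on $\R^n$ take at most
\begin{equation}\label{cells}
(2N+1)^n
\end{equation}
sign vectors in $\{-,0,+\}^N$. Indeed, a new hyperplane splits only the cells that it meets, each into at most three. So the maximum number satisfies $F(N,n)\leq F(N-1,n)+2F(N-1,n-1)$, with $F(0,n)=F(N,0)=1$.

\subsection{Perturbed Coordinate Directions}

Let $m=nr$, and split $[m]$ into $n$ consecutive intervals $G_1,\dots,G_n$ of length $r$. For $0<\delta<1$ define
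\begin{equation}\label{dirs}
\bh_t\triangleq\mathbf{e}_i+\delta\left[\frac tm,\Big(\frac tm\Big)^2,\dots,\Big(\frac tm\Big)^n\right]^T,\qquad t\in G_i.
\end{equation}

\begin{lem}\label{small}
Suppose $2^r\geq4m$ and $\|\bv\|_1=1$. Then fewer than $3n$ indices $t$ satisfy $|\bv^T\bh_t|<\delta2^{-m}$.
\end{lem}

\begin{prf}
Suppose there are $3n$ such indices, and list them in increasing order. At least $2n$ consecutive pairs $t<t'$ of the list lie in a common $G_i$. Let $\pi(\xi)=\sum_{i=1}^nv_i\xi^i$. For each such pair, subtraction gives $|\pi(t/m)-\pi(t'/m)|<2\cdot2^{-m}$. Hence $|\pi'|<2m2^{-m}$ at some point of $(t/m,t'/m)$.

These intervals are disjoint and have length at least $1/m$. Taking every second one, we obtain such points $\xi_1,\dots,\xi_n\in[0,1]$ at mutual distance at least $1/m$. By Lagrange interpolation,
\[
\pi'(\xi)=\sum_{j=1}^n\pi'(\xi_j)\prod_{k\neq j}\frac{\xi-\xi_k}{\xi_j-\xi_k}.
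\]
So the absolute values of the coefficients of $\pi'$ sum to less than
\[
n\cdot2m2^{-m}\cdot(2m)^{n-1}\leq(4m)^n2^{-nr}\leq1.
\]
But this sum is $\sum_ii|v_i|\geq1$, a contradiction.
\end{prf}

\subsection{Cubes That Convex Sets Rarely Cross}

\begin{lem}\label{cubes}
For every $\eta\in(0,1)$ there is a constant $K_0$ with the following property. Let $n\geq1$ and $r\geq K_0\log(2n)$ be integers, and let $m=nr$. Then there are $\rho>0$ and $2^m$ disjoint cubes
\[
Q_{\bs}=\bp_{\bs}+\rho[0,1]^n\subset[0,1]^n,\qquad\bs\in\{0,1\}^m,
\]
such that:
\begin{enumerate}
\item[(i)] Every convex set crosses at most $2^{\eta m}$ of the cubes.
\item[(ii)] Some map $\Phi:\R^n\to\R^n$ satisfies $\Phi(\bp_{\bs}+\rho\bz)=\bz$ for all $\bs$ and all $\bz\in[0,1]^n$. It is a linear combination of $2n2^r$ nodes $\relu(x_i-\beta)$, $\beta\in[0,1]$, whose coefficient vectors have entries of absolute value at most $2^{K_0m}$.
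\end{enumerate}
\end{lem}

The idea is that a crossed cube nearly maximizes some linear function among all crossed cubes. With random scales, a rough description of that function almost determines the maximizer, and there are few rough descriptions.

\vskip 2mm
\begin{prf}
Fix an integer $C\geq1+3\cdot2^{6/\eta}$ and put
\[
R=Cm,\qquad\delta=2^{-R-2},\qquad T=R+2+m,\qquad\rho=2^{-T-R-2}.
\]
The hypothesis gives $r\geq K_0$ and $n\leq2^{r/K_0}$. We may therefore choose $K_0\geq3C+7$, depending only on $\eta$, so that
\begin{equation}\label{large}
2^r\geq4m,\qquad3n\leq\eta m/3,\qquad5(C+4)m^2\leq2^{\eta r/3}.
\end{equation}
Let $\bh_t$ be as in Eq.~(\ref{dirs}).

\emph{Profiles.} Let $\|\bv\|_1=1$, so that $|\bv^T\bh_t|<2$. Call $t$ \emph{small} if $|\bv^T\bh_t|<2^{-T}=\delta2^{-m}$. For every other $t$, define $\ell_t\in\{0,\dots,T\}$ by
\[
2^{-\ell_t}\leq|\bv^T\bh_t|<2^{1-\ell_t}.
\]
The \emph{profile} of $\bv$ consists of the set of small indices, together with $\ell_t$ and the sign of $\bv^T\bh_t$ for all other indices. It is determined by the signs of the $2m(T+1)$ affine functions $\bv^T\bh_t\pm2^{-\ell}$, $0\leq\ell\leq T$. By Eq.~(\ref{cells}) and Eq.~(\ref{large}), the number of profiles is at most
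\begin{equation}\label{profiles}
(4m(T+1)+1)^n\leq\big(5(C+4)m^2\big)^n\leq2^{\eta m/3}.
\end{equation}

\emph{Scales.} Draw $a_1,\dots,a_m$ from $[R]$ uniformly without replacement. The set of profiles does not depend on this draw. Fix a profile, and put $d_t=\ell_t+a_t$ for non-small $t$. Call such an index \emph{tied} if $|d_t-d_{t'}|\leq1$ for some non-small $t'<t$.

Whether $t$ is tied depends only on $a_1,\dots,a_t$. Given $a_1,\dots,a_{t-1}$, it has probability at most $3m/(R-m)\leq2^{-6/\eta}$. A union bound over sets of indices shows that at least $\eta m/3$ indices are tied with probability at most
\[
2^m\big(2^{-6/\eta}\big)^{\eta m/3}=2^{-m}.
\]
By Eq.~(\ref{profiles}), we can fix distinct $a_1,\dots,a_m$ for which every profile has fewer than $\eta m/3$ tied indices.

Call an index \emph{exceptional} for a profile if it is small or tied. By Lemma~\ref{small} and Eq.~(\ref{large}), each profile has at most $2\eta m/3$ exceptional indices. The numbers $d_t$ of the remaining indices differ pairwise by at least 2. Define
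\[
\bg_t=2^{-a_t}\bh_t,\qquad\bp_{\bs}=\sum_{t=1}^ms_t\bg_t.
\]
For non-small $t$ we then have $2^{-d_t}\leq|\bv^T\bg_t|<2^{1-d_t}$.

\emph{Proof of (i).} Let $\mathcal{C}$ be convex, and let $\mathcal{S}$ be the set of $\bs$ for which $\mathcal{C}$ crosses $Q_{\bs}$. For $\bs\in\mathcal{S}$ choose $\bx\in Q_{\bs}\setminus\mathcal{C}$. By the separation theorem there is $\bv_{\bs}$ with $\|\bv_{\bs}\|_1=1$ and $\bv_{\bs}^T\bx\geq\bv_{\bs}^T\by$ for all $\by\in\mathcal{C}$. Every crossed cube contains a point of $\mathcal{C}$, so
\begin{equation}\label{nearmax}
\bv_{\bs}^T(\bp_{\bs}-\bp_{\bs'})\geq-\rho,\qquad\forall\;\bs,\bs'\in\mathcal{S}.
\end{equation}
Encode $\bs\in\mathcal{S}$ by the profile of $\bv_{\bs}$ and the bits $s_t$ at the exceptional indices of that profile. There are at most $2^{\eta m/3}2^{2\eta m/3}=2^{\eta m}$ codes, so it suffices to show that the encoding is injective.

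Suppose $\bs\neq\bs'$ have the same code. They differ only at non-exceptional indices. Among the indices where they differ, let $t$ have the least $d_t$. The numbers $\bv_{\bs}^T\bg_t$ and $\bv_{\bs'}^T\bg_t$ have the same sign. After exchanging $\bs$ and $\bs'$ if necessary, we may thus assume $(s_t-s'_t)\bv_{\bs}^T\bg_t<0$. Then
\[
\bv_{\bs}^T(\bp_{\bs}-\bp_{\bs'})\leq-2^{-d_t}+2^{1-d_t}\sum_{k\geq1}4^{-k}=-\frac{2^{-d_t}}{3}\leq-\frac{2^{-T-R}}{3}<-\rho,
\]
which contradicts Eq.~(\ref{nearmax}).

\emph{Proof of (ii).} Put $c_i(\bs)=\sum_{t\in G_i}s_t2^{-a_t}$. Since the $a_t$ are distinct, the $2^r$ choices of $(s_t)_{t\in G_i}$ give distinct multiples of $4\delta$ in $[0,1-4\delta]$. Since $\sum_t2^{-a_t}<1$ and $\rho\leq\delta$, every $\bx\in Q_{\bs}$ satisfies
\begin{equation}\label{interval}
c_i(\bs)\leq x_i\leq c_i(\bs)+2\delta,\qquad i\in[n].
\end{equation}
Hence the cubes are disjoint and lie in $[0,1]^n$.

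Let $\Psi_i:\R\to[0,1]^n$ equal $\sum_{t\in G_i}s_t\bg_t$ on the interval in Eq.~(\ref{interval}). Interpolate linearly between consecutive intervals, and extend by constants beyond the first and the last. Then $\Psi_i$ vanishes on $(-\infty,0]$. It is a combination of the functions $\relu(\,\cdot\,-\beta)$, where $\beta$ runs over the $2\cdot2^r$ endpoints, one of which is $0$. The gaps have length at least $2\delta$, so the coefficients have entries of absolute value at most $1/(2\delta)$. The map
\[
\Phi(\bx)=\frac1\rho\Big(\relu(\bx)-\sum_{i=1}^n\Psi_i(x_i)\Big)
\]
equals $(\bx-\bp_{\bs})/\rho$ on $Q_{\bs}$. Its coefficients are bounded by $1/(\delta\rho)=2^{3R+m+6}\leq2^{K_0m}$.
\end{prf}

\section{The Capacity of Deep Sign Constrained Rectifier Networks}

In this section, we first nest the cubes of Lemma~\ref{cubes} to prove the lower bound. We then show that its exponent is sharp, and apply the construction to data decomposition.

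\subsection{Binary Classification below the Critical Depth}

A network is \emph{normalized} if, at every node, the absolute values of the bias and the incoming weights sum to at most 1. It has \emph{margin} $\gamma$ on $\X_+,\X_-$ if its output is at least $\gamma$ on $\X_+$ and at most $-\gamma$ on $\X_-$.

\begin{thm}\label{main}
For every $\varepsilon\in(0,1)$ there is a constant $K$ with the following property. For all integers $n,L\geq1$ and $w\geq(2n)^K$, there are finite sets $\X_+,\X_-\subset[0,1]^n$ of equal cardinality such that:
\begin{enumerate}
\item[(i)] A normalized network of depth $L$ and width at most $w$ separates them with margin $w^{-KnL}$.
\item[(ii)] If $B\leq L$, every $B$-fold convex network of size $S$, with arbitrary real weights, has accuracy at most
\[
\frac12+\frac S2\,w^{-(1-\varepsilon)n\lfloor L/B\rfloor}.
\]
\end{enumerate}
In particular, every separator of a type $\tau$ with $E(\tau)<L$ has size at least $w^{(1-\varepsilon)n}$. This includes all SCRNs with at most $2L-1$ hidden layers.
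\end{thm}

\begin{prf}
Take $\eta=\varepsilon/2$, $K=2K_0+4+4/\varepsilon$ and $r=\lfloor\log(w/(2n))\rfloor$. Then $2^r\geq w/(4n)\geq w^{1-\varepsilon/2}$ and $r\geq K_0\log(2n)$. So Lemma~\ref{cubes} applies, and a convex set crosses at most a fraction
\begin{equation}\label{kappa}
\kappa\triangleq2^{-(1-\eta)m}\leq w^{-(1-\varepsilon)n}
\end{equation}
of its cubes.

Write $\phi_{\bs}(\bz)=\bp_{\bs}+\rho\bz$. The \emph{cubes of level $j$} are the images of $[0,1]^n$ under the maps $\phi_{\bs_1}\circ\cdots\circ\phi_{\bs_j}$. Let $\X_+$ and $\X_-$ consist of the images of the corners $\mathbf{1}$ and $\mathbf{0}$, respectively, under the maps of level $L$. The cubes of level $L$ are disjoint, and each contains exactly one pattern of each class.

\emph{Proof of (i).} Let $f$ be twice the first coordinate of the $L$-fold iterate of $\Phi$, minus 1. Then $f=\pm1$ on $\X_\pm$. It is a network of depth $L$ and width $2n2^r\leq w$. At each node, the absolute values of the bias and the weights sum to at most $A=3w2^{K_0m}\leq w^{(K_0+2)n}$. Dividing the pre-activations of layer $j$ by $A^j$ gives a normalized network with margin $A^{-L-1}\geq w^{-KnL}$.

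\emph{Proof of (ii).} Choose $\bs_1,\dots,\bs_L$ independently and uniformly, and let $[0,1]^n=Q^0\supset Q^1\supset\dots\supset Q^L$ be the corresponding cubes. If a convex set $\mathcal{C}$ depends only on $\bs_1,\dots,\bs_i$, then
\begin{equation}\label{cross}
\Pr\big(\mathcal{C}\text{ crosses }Q^{i+k}\mid\bs_1,\dots,\bs_i\big)\leq\kappa^k.
\end{equation}
Indeed, a set that crosses $Q^{i+k}$ crosses each of $Q^{i+1},\dots,Q^{i+k}$. Given all earlier choices, each of these crossings has probability at most $\kappa$, by Lemma~\ref{cubes}(i) applied to an affine preimage of $\mathcal{C}$.

Consider a $B$-fold convex network with groups $V_1,\dots,V_B$, and let $k=\lfloor L/B\rfloor$. Call a node \emph{frozen} on a cube if its pre-activation is positive throughout the cube or non-positive throughout the cube. Let $\mathcal{E}_b$ be the event that all nodes of $V_1,\dots,V_b$ are frozen on $Q^{bk}$. The event $\mathcal{E}_0$ is certain.

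Condition on values of $\bs_1,\dots,\bs_{(b-1)k}$ for which $\mathcal{E}_{b-1}$ holds, and put $Q=Q^{(b-1)k}$. By induction along the connections, the outputs of $V_1,\dots,V_{b-1}$ are affine on $Q$. Hence the pre-activation $u$ of any node in $V_b$ is a convex or a concave function of $\bx\in Q$. In the first case let $\mathcal{C}=\{\bx\in Q:u(\bx)\leq0\}$, and in the second let $\mathcal{C}=\{\bx\in Q:u(\bx)>0\}$. This set is convex, and the node is frozen on $Q^{bk}$ unless $\mathcal{C}$ crosses $Q^{bk}$. By Eq.~(\ref{cross}), the event $\mathcal{E}_b$ fails with conditional probability at most $|V_b|\kappa^k$.

Summing over $b$, we see that $\mathcal{E}_B$ fails with probability at most $S\kappa^k$. When $\mathcal{E}_B$ holds, the output node is frozen on $Q^L$, so at most one of the two patterns in $Q^L$ is classified correctly. The accuracy is therefore at most $\frac12+\frac12S\kappa^k$, and Eq.~(\ref{kappa}) gives (ii). The last assertions follow from Lemma~\ref{blocks}.
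\end{prf}

\begin{coro}\label{dich}
Fix $L\geq1$ and a type $\tau$. The following are equivalent:
\begin{enumerate}
\item[(i)] Any two finite sets in $\R^n$ that are separated by a network of depth $L$ and width $w$ are separated by a network of type $\tau$ and size polynomial in $n$ and $w$.
\item[(ii)] $E(\tau)\geq L$.
\end{enumerate}
For SCRNs, this holds exactly when there are at least $2L$ hidden layers.
\end{coro}

\begin{prf}
If $E(\tau)\geq L$, apply Theorem~\ref{sim}. Otherwise apply Theorem~\ref{main} with $\varepsilon=1/2$ and $w=\lceil(2n)^K\rceil$, and let $n$ grow.
\end{prf}

For example, to replace an ordinary network with two hidden layers, an SCRN needs four. With two or three, no training method can do appreciably better than guessing at polynomial size, because Theorem~\ref{main} applies to every choice of the parameters.

\subsection{The Size Needed with $2L-1$ Hidden Layers}

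\begin{thm}\label{upper}
Let $L\geq2$. If finite sets $\X_+,\X_-\subset\R^n$ are separated by a network $f$ of depth $L$ and width $w$, they are separated by an SCRN of depth $2L-1$ and size at most $4L(2w+1)^{n+1}$.
\end{thm}

\begin{prf}
Let $\X=\X_+\cup\X_-$, let $u_i$ be the first-layer pre-activations of $f$, and let $I(\bx)=\{i:u_i(\bx)>0\}$. By Eq.~(\ref{cells}), at most $(2w+1)^n$ sets $I$ occur. Choose $\alpha>0$ below all positive values of the $u_i$ on $\X$. On $\X$, the function
\[
D_I=\sum_{i\notin I}\relu(u_i)+\sum_{i\in I}\relu(\alpha-u_i)
\]
is zero where $I(\bx)=I$ and positive elsewhere.

Where $I(\bx)=I$, each second-layer pre-activation of $f$ agrees with an affine function of $\bx$. Form a new first layer from the rectifications of all these affine functions and the nodes occurring in the $D_I$. It has at most $(2w+1)^{n+1}$ nodes. For any affine combination $v$ of the second-layer outputs of $f$, some affine combination $v^I$ of the new nodes agrees with $v$ where $I(\bx)=I$. For large $M$,
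\begin{equation}\label{select}
\relu(v)=\sum_I\relu(v^I-MD_I)\qquad\text{on }\X.
\end{equation}

If $L\geq3$, apply Eq.~(\ref{select}) to the third-layer pre-activations. This gives a network of depth $L-1$ and width at most $(2w+1)^{n+1}$ that equals $f$ on $\X$. Theorem~\ref{sim} turns it into an SCRN of depth $2L-1$.

If $L=2$, the function $c-\relu(-f)$ is a separator for small $c>0$. By Eq.~(\ref{select}) with $v=-f$, it is computed on $\X$ by a network of type $(*,-)$. Replacing the first layer by two layers as in Eq.~(\ref{two}) gives an SCRN of depth 3. In both cases the width is at most $2(2w+1)^{n+1}$.
\end{prf}

Thus, for $L\geq2$ and $w\geq(2n)^K$, the worst-case size at depth $2L-1$ lies between $w^{(1-\varepsilon)n}$ and $4Lw^{(1+\varepsilon)(n+1)}$. One more layer reduces it to at most $4Lw+1$.

\subsection{Data Decomposition}

In \cite{an}, a class is interpreted by covering it with clusters that are \emph{convexly separable} from the other class, meaning that their convex hulls avoid it. Our construction determines the worst-case number of clusters, up to a factor $1\pm\varepsilon$ in the exponent.

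\begin{coro}
If a network of depth $L$ and width $w$ separates two sets in $\R^n$, each can be covered by $(2w+1)^{nL}$ clusters that are convexly separable from the other. For the sets of Theorem~\ref{main}, each class needs at least $w^{(1-\varepsilon)nL}$ clusters.
\end{coro}

\begin{prf}
Applying Eq.~(\ref{cells}) layer by layer divides $\R^n$ into at most $(2w+1)^{nL}$ convex regions on which the network is affine. The patterns of one class in one region form a cluster, since the output keeps its sign on their convex hull.

Conversely, let $\mathcal{Y}\subset\X_+$ satisfy $\mathrm{CH}(\mathcal{Y})\cap\X_-=\emptyset$. Then $\mathrm{CH}(\mathcal{Y})$ crosses the level $L$ cube of each member of $\mathcal{Y}$. By Eq.~(\ref{cross}), $|\mathcal{Y}|\leq\kappa^L|\X_+|$, and Eq.~(\ref{kappa}) gives the bound. The argument for $\X_-$ is the same.
\end{prf}

\section{Sign Constrained Rectifier Networks at Large Margins}

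The margin in Theorem~\ref{main} is exponentially small. The hierarchy in \cite{safran} also uses an exponential scale, and removing it there meets barriers from circuit complexity \cite{vardi}. In this section, we show that for the doubling of depth a small margin is provably necessary.

\begin{thm}\label{margin}
Let $L\geq3$ and $0<\gamma\leq1$. For every normalized network $f$ of depth $L$ and width $w$, there is an SCRN $g$ of depth $L$ and width at most $w^3(44L/\gamma)^{2L+2}$ such that $|f-g|<\gamma$ on $[0,1]^n$. In particular, $g$ separates any two sets in $[0,1]^n$ on which $f$ has margin $\gamma$.
\end{thm}

Theorem~\ref{sim} spends a second layer to obtain the negatives of the outputs. Here a variance identity produces them in the same layer, provided that the previous layer supplies squares as well. To start this process in the first layer, we restrict to a slab on which the sum of the first-layer outputs is almost constant.

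\vskip 2mm
\begin{prf}
Let $\Omega=[0,1]^n$, $\lambda=\lceil L/\gamma\rceil$, $N=(33\lambda)^L$ and $J=12\lambda^2$.

\emph{Smoothing.} Define
\[
\sigma(t)=\begin{cases}0,&t\leq0,\\ \lambda t^2,&0\leq t\leq1/(2\lambda),\\ t-1/(4\lambda),&t\geq1/(2\lambda).\end{cases}
\]
Then $0\leq\relu-\sigma\leq1/(4\lambda)$. Let $F$ be obtained from $f$ by using $\sigma$ in hidden layers $2,\dots,L$. Normalization implies that $|F-f|\leq L/(4\lambda)\leq\gamma/4$ on $\Omega$, and that all pre-activations and outputs in $F$ lie in $[-1,1]$.

\emph{Convex functions of one variable.} Let $\psi\geq0$ be convex and $\Lambda$-Lipschitz on $[-2,2]$, with $\psi(0)=0$. Its linear interpolant at the multiples of $1/N$ is within $\Lambda/N$ of $\psi$. The interpolant is a non-negative combination of $4N$ functions $\relu(\pm t-\beta)$, with coefficients summing to at most $2\Lambda$. This gives the following rule, on any subset of $\Omega$.
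\begin{quote}
($\star$) Suppose $|v|\leq2$, and each of $\pm v$ is within $\Delta$ of a function admissible for some layer. Then $\psi(v)$ is within $\Lambda(2\Delta+1/N)$ of a non-negative combination of $4N$ nodes of that layer.
\end{quote}
We apply it to $\sigma$, $\sigma^2$, $\relu^2$ and $t^2$ with $\Lambda=4$, and to $\lambda t^2-\sigma(t)$ with $\Lambda=4\lambda$.

\emph{A subnetwork for one slab.} Let $P(\bx)\in[0,w]$ be the sum of the first-layer outputs of $F$. For $\alpha\in\R$ put
\[
\Omega_\alpha=\{\bx\in\Omega:\alpha\leq P(\bx)\leq\alpha+1/N\}.
\]
We build $L$ hidden layers of an SCRN with the following property. For every output $y$ of layer $j$ of $F$, each of $y$, $-y$ and $y^2$ is within
\[
\Delta_j\triangleq4(33\lambda)^{j-1}/N
\]
on $\Omega_\alpha$ of a function available at layer $j$.

The first layer computes the outputs $y_i$ exactly, and their squares by ($\star$). The available function $\sum_{k\neq i}y_k-\alpha$ is within $1/N$ of $-y_i$ on $\Omega_\alpha$.

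Suppose layer $j<L$ has been built, and let $u$ be a pre-activation of layer $j+1$ of $F$. By normalization, $u=\sum_{i=0}^wp_it_i$, where the $p_i\geq0$ sum to 1, $t_0\in[-1,1]$ is a constant, and each other $t_i$ is an output of layer $j$ or its negative. Since $\sum_ip_i(t_i-u)^2=\sum_ip_it_i^2-u^2$, we have
\begin{equation}\label{variance}
\lambda-\sigma(u)=\big(\lambda u^2-\sigma(u)\big)+\lambda\sum_ip_i(t_i-u)^2+\lambda\Big(1-\sum_ip_it_i^2\Big).
\end{equation}
In an SCRN, a function is admissible for layer $j+1$ exactly when its negative is available at layer $j$. So $\pm u$ and $1-\sum_ip_it_i^2$ are within $\Delta_j$ of admissible functions, and $\pm(t_i-u)$ are within $2\Delta_j$.

By ($\star$) and $1/N\leq\Delta_j$, the first two terms on the right of Eq.~(\ref{variance}) are approximated by non-negative combinations of nodes, with errors at most $12\lambda\Delta_j$ and $20\lambda\Delta_j$. The third term is non-negative, so a single node gives it with error at most $\lambda\Delta_j$. Hence $\lambda-\sigma(u)$ is within $\Delta_{j+1}$ of a non-negative combination of nodes of layer $j+1$. By ($\star$), so are $\sigma(u)$ and $\sigma(u)^2$. This completes the induction, with at most $w(4N(w+4)+1)\leq21Nw^2$ nodes per layer.

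Write $F=b+\sum_ia_iy_i$, where the $y_i$ are the outputs of layer $L$, and let $c=b+\lambda\sum_{a_i>0}a_i$. Then $|c|\leq\lambda$ and
\[
c-F=\sum_{a_i>0}a_i(\lambda-y_i)+\sum_{a_i<0}|a_i|y_i.
\]
So some non-negative combination $Y_\alpha$ of the nodes in layer $L$ of the subnetwork satisfies
\begin{equation}\label{slab}
|Y_\alpha-(c-F)|\leq\Delta_L\leq\gamma/4,\qquad0\leq Y_\alpha\leq\lambda+2\qquad\text{on }\Omega_\alpha.
\end{equation}

\emph{Selecting the slabs.} Let $\mu=1/(NJ)$. Place side by side the subnetworks for $\alpha=q\mu$, where $q$ runs over the integers from $-J$ to $wNJ$. With $\alpha'=\alpha+\mu$ and $\alpha''=\alpha+(J-1)\mu$, the distance from $P$ to $[\alpha',\alpha'']$ is
\[
D_\alpha=\relu(\alpha'-P)+\relu(\alpha''-P)+P-\alpha''.
\]
Carry the first-layer pre-activations of $F$ forward, and also rectify them in every layer. This takes $3w$ nodes per layer and makes $P$ available, exactly on $\Omega$, at layers $1,\dots,L-1$. Since $L\geq3$, both $\alpha'-P$ and $\alpha''-P$ are admissible for layer $L-1$. Two more nodes therefore make $D_\alpha$ available at that layer.

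Subtract $MD_\alpha$ from every pre-activation in layer $L$ of subnetwork $\alpha$. This respects the sign constraints and changes $Y_\alpha$ into a function $\widetilde Y_\alpha$ with $0\leq\widetilde Y_\alpha\leq Y_\alpha$. Where $D_\alpha=0$ we have $\widetilde Y_\alpha=Y_\alpha$. On $\Omega\setminus\Omega_\alpha$ we have $D_\alpha\geq\mu$, so $\widetilde Y_\alpha=0$ there if $M$ is large. Define the output by
\[
g=c-\frac1J\sum_\alpha\widetilde Y_\alpha.
\]
Each $\bx\in\Omega$ lies in at most $J+1$ of the slabs, and $D_\alpha(\bx)=0$ for at least $J-2$ of them. By Eq.~(\ref{slab}), $|c-F|\leq\lambda+1$ and $\lambda\geq3/\gamma$,
\[
|g-F|\leq\frac\gamma4+\frac{2(\lambda+1)+3(\lambda+2)}{J}\leq\frac\gamma4+\frac{3}{4\lambda}\leq\frac\gamma2.
\]
Hence $|g-f|<\gamma$. There are at most $2wNJ$ subnetworks, so the width is at most
\[
2wNJ(21Nw^2+2)+3w\leq47w^3N^2J\leq w^3(33\lambda)^{2L+2}.
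\]
Finally, $33\lambda\leq44L/\gamma$ because $L/\gamma\geq3$.
\end{prf}

For fixed $L\geq3$, SCRNs of any depth from $L$ to $2L-1$ thus need only size polynomial in $w$ and $1/\gamma$. A positive power of $1/\gamma$ is also necessary. Indeed, Theorem~\ref{main} with $\varepsilon=1/2$ and $\gamma=w^{-KnL}$ gives the lower bound $\gamma^{-1/(2KL)}$ at all these depths.

\section{Concluding Remarks}

We have shown that the unconstrained depth which a network with prescribed layer signs can replace at polynomial size is its number of convex blocks minus one. Extra layers inside a block do not raise this number. For SCRNs it follows that layerwise convexity costs exactly a factor of two in depth in the worst case. At inverse polynomial margin and fixed depth at least three, it costs no depth at all.

These results concern representation, and do not show that MM algorithms find the networks constructed here. The constant $K$ has not been optimized. It would also be useful to know whether the exponent of $1/\gamma$ in Theorem~\ref{margin} can be made independent of $L$.

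\end{document}
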